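\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ACV}{\mathrm{ACV}}

\title{Dynamic Pricing for Congestion Games: A Short Proof of the
Finite-Time Guarantee without Step-Size Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prices can keep selfish learners in a congestion game from overloading
shared resources. Tampubolon, Ceribasic, and Boche proved a finite-time
bound for such a mechanism. Their proof produces an error quadratic in the
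prices and cancels it by tuning the damping of the prices to the agents'
learning rate. We give a short and elementary proof in which this error
never arises. The idea is to compare each allocation with the price of the
preceding round, which the agents have already taken into account. We obtain
their bound with smaller constants, and the argument needs neither damping
nor any relation between the step sizes.
\end{abstract}

\section{Introduction}

Users of a communication or power network choose links according to their
own costs, and together they may exceed the capacities of these links. A
natural remedy is to let each resource raise its price while it is
overloaded. Since the users learn from past costs, they react with a delay,
and one has to show that this feedback loop keeps the prices under control.

Tampubolon, Ceribasic, and Boche \cite{TCB} did so for congestion games
\cite{Rosenthal} whose agents run the Hedge algorithm \cite{FS} on noisy
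costs. Their main theorem bounds the mean squared distance between the price
vector $\Lambda(n)$ and a Lagrange multiplier of the capacity constraints.
It yields an aggregated capacity violation of order $\sqrt n$ over $n$
rounds.

The difficulty in that proof is a circularity. The usual regret bound for
Hedge contains the squares of the costs, and the costs contain the prices
that one is trying to bound. In \cite{TCB}, the resulting term
$\sum_k\norm{\Lambda(k)}_2^2$ is estimated through an operator norm and then
offset by a negative term that comes from damping the prices. This works
under a quadratic inequality between the parameters.

\paragraph*{Our Contributions}
We remove the circularity by shifting one index. When an agent acts in round
$k$, the price of round $k-1$ is already part of its score. Measured against
that price, its regret has no error term involving prices
(Lemma~\ref{lem:agent}). The price recursion tolerates the shift, since a
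price moves by a bounded amount in each round (Lemma~\ref{lem:price}). The
theorem follows by adding the two estimates.

The proof uses Taylor's formula, the expansion of a square, and the
inequality defining the multiplier. It dispenses with the operator norm and
the balancing of parameters. It also dispenses with the Fenchel coupling
estimates that \cite{TCB} takes from \cite{MZ}, and with monotone operators
and variational inequalities. As a by-product, the parameter condition of
\cite{TCB} turns out to be unnecessary, and undamped prices with arbitrary
fixed step sizes already give a violation of order $\sqrt n$.

\paragraph*{Relation to prior work}
Cancelling squared multipliers by damping goes back to Mahdavi, Jin, and
Yang \cite{MJY}, and is used for games in \cite{TB,TCB}. Regularization plays
the same role in later analyses of simultaneous primal-dual updates
\cite{NO,YLL}, which cover unbounded domains or stochastic constraints that
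we do not consider. We share with this line of work the plan of adding a
primal and a dual estimate.

Closest in spirit are the drift-plus-penalty methods of Yu, Neely, and Wei
\cite{YNW,WYN}. They need no damping, because their multiplier update is
designed to use the \emph{new} primal iterate. The updates in \cite{TCB} are
simultaneous, and we obtain the same effect in the analysis alone. Our use
of the multiplier inequality follows Neely \cite{Neely}.

Lemma~\ref{lem:agent} is an instance of a known principle: a cost that is
known before acting causes no second-order regret. The principle underlies
the be-the-leader lemma \cite{KV}, composite mirror descent \cite{DSST}, and
optimistic learning \cite{RS}. What we add is the observation that plain
Hedge is optimistic with respect to the delayed prices, together with the
matching Lemma~\ref{lem:price}. Square-root guarantees at fixed step sizes
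were found, by other means, for $2\times2$ zero-sum games in \cite{BP}.

\paragraph*{Basic Notions and Notations}
We write $[N]=\{1,\dots,N\}$. Vector inequalities and the positive part
$[\cdot]_+$ are understood entrywise. The map $[\cdot]_+$ fixes non-negative
vectors and does not increase Euclidean distances. Random variables are
defined on a probability space with filtration $(\mathcal F_k)_{k\ge0}$.

\section{Setting}

\paragraph*{Congestion Game}
We keep the model and the symbols of \cite{TCB}. There is a finite set
$\mathcal R$ of resources with capacities $L=(L_r)_{r\in\mathcal R}$. Agent
$i\in[N]$ distributes a mass $m_i>0$ over a non-empty family
$\mathfrak P_i$ of bundles $\mathcal P\subseteq\mathcal R$. Its strategy
$\mu^{(i)}$ lies in the probability simplex $\Delta_i$ on $\mathfrak P_i$.
Let $\M^{(i)}$ be its resource-bundle incidence matrix. A profile
$\mu\in\Delta:=\prod_i\Delta_i$ causes the load and the overload
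\[
\phi(\mu):=\sum_{i=1}^N m_i\M^{(i)}\mu^{(i)},\qquad
\Gamma(\mu):=\phi(\mu)-L .
\]
Resource $r$ has a loss function $\ell_r:\R_{\ge0}\to\R$, and agent $i$
faces the bundle losses
$\ell^{(i)}_{\mathcal P}(\mu):=\sum_{r\in\mathcal P}\ell_r(\phi_r(\mu))$.

\begin{assum}\label{as:loss}
Each $\ell_r$ is continuous and non-decreasing.
\end{assum}
\begin{assum}[Slater]\label{as:slater}
Some $\hat\mu\in\Delta$ satisfies $\Gamma(\hat\mu)<0$.
\end{assum}
The losses are also assumed to be convex in \cite{TCB}. We do not need this.

\paragraph*{Performance Measures}
For profiles $\mu(0),\mu(1),\dots$, put $\Gamma_k:=\Gamma(\mu(k))$. The
aggregated capacity violation is
\[
\ACV(n):=\Big\|\Big[\sum_{k=0}^{n-1}\Gamma_k\Big]_+\Big\|_2 .
\]
The benchmark for the prices comes from the Rosenthal potential
\[
V(\mu):=\sum_{r\in\mathcal R}\int_0^{\phi_r(\mu)}\ell_r(u)\,\mathrm du ,
\]
which is convex by Assumption~\ref{as:loss}. As in \cite{TCB}, $\mu_*$ is a
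minimizer of $V$ on $\{\mu\in\Delta:\Gamma(\mu)\le0\}$, and $\lambda_*\ge0$
is any Lagrange multiplier (dual optimizer) of this problem. This means that
\begin{equation}\label{eq:mult}
V(\mu)+\inn{\lambda_*}{\Gamma(\mu)}\ge V(\mu_*)
\quad\text{for all }\mu\in\Delta .
\end{equation}
A convex program with finite value that satisfies Slater's condition has
such a multiplier \cite[Thm.~28.2]{Rock}.

\section{Hedge Agents and Resource Prices}

\paragraph*{Population Dynamic}
Rounds are numbered $k=0,1,\dots$, as in the proofs of \cite{TCB}. In round
$k$, agent $i$ sees the noisy losses and the bundle prices
\begin{align*}
\hat\ell^{(i)}(k)&:=\ell^{(i)}(\mu(k))+\xi^{(i)}_{k+1},\\
\pi^{(i)}(k)&:=\M^{(i),\T}\Lambda(k).
\end{align*}
The noise $\xi_k=(\xi_k^{(i)})_{i\in[N]}$ is integrable and
$\mathcal F_k$-measurable, with $\E[\xi_{k+1}\mid\mathcal F_k]=0$. Let
$\Phi(y)_{\mathcal P}:=e^{y_{\mathcal P}}/\sum_{\mathcal P'}e^{y_{\mathcal P'}}$
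be the logit map, and let $\gamma>0$. Starting from the score
$Y^{(i)}(0)=0$, the agent plays $\mu^{(i)}(k)=\Phi(Y^{(i)}(k))$ and updates
\begin{equation}\label{eq:score}
Y^{(i)}(k+1)=Y^{(i)}(k)-\gamma\big[\hat\ell^{(i)}(k)+\pi^{(i)}(k)\big].
\end{equation}

\paragraph*{Pricing Algorithm}
Given a sensitivity $\beta>0$ and a damping $\alpha\in[0,1]$, the resources
start from $\Lambda(0)=0$ and update
\begin{equation}\label{eq:price}
\Lambda(k+1)=\big[(1-\alpha)\Lambda(k)+\beta\Gamma_k\big]_+ .
\end{equation}
For convenience we set $\Lambda(-1):=0$ and $\pi^{(i)}(-1):=0$.

\section{Performance Analysis}

Let $C_2,C_3,m_*$ be constants with $m_i\le m_*$ for all $i$ and
\[
\sum_{i=1}^N m_i\norm{\ell^{(i)}(\mu)}_\infty^2\le C_2^2,\qquad
\norm{\Gamma(\mu)}_2\le C_3
\]
for all $\mu\in\Delta$. Put
$\Delta\psi^2:=2m_*\sum_{i}\ln|\mathfrak P_i|$ and
$\tilde C_1^2:=2(C_2^2+2C_3^2)$.

\begin{theorem}\label{thm:main}
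For all $\beta,\gamma>0$, $\alpha\in[0,1]$, and $n\ge0$,
\begin{equation}\label{eq:main}
\begin{split}
\E\Big[\tfrac{\norm{\Lambda(n)-\lambda_*}_2^2}{2}\Big]
\le{}&\tfrac\beta\gamma\,\tfrac{\Delta\psi^2}{2}
+(1+\alpha n)\tfrac{\norm{\lambda_*}_2^2}{2}\\
&+\big(\beta\gamma C_2^2+\tfrac32\beta^2C_3^2\big)n\\
&+\beta\gamma m_*N\sum_{k=1}^n\E\norm{\xi_k}_\infty^2 .
\end{split}
\end{equation}
In particular, if $\beta=\gamma$, then
\begin{equation}\label{eq:tcb}
\begin{split}
\E\Big[\tfrac{\norm{\Lambda(n)-\lambda_*}_2^2}{2}\Big]
\le{}&\tfrac{\Delta\psi^2}{2}+(1+\alpha n)\tfrac{\norm{\lambda_*}_2^2}{2}
+\tfrac{\tilde C_1^2}{2}\gamma^2n\\
&+2\gamma^2m_*N\sum_{k=1}^n\E\norm{\xi_k}_\infty^2 .
\end{split}
\end{equation}
\end{theorem}

\begin{remark}
Theorem~1 of \cite{TCB} asserts \eqref{eq:tcb} for $\beta=\gamma$ and
$\alpha=\delta\gamma^2$, where $\delta>0$ satisfies
\begin{equation}\label{eq:cond}
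C_1^2+\gamma^2\delta^2-\delta/2\le0 .
\end{equation}
Here $C_1$ is a constant with
$\sum_im_i\norm{\M^{(i),\T}\lambda}_\infty^2\le C_1^2\norm{\lambda}_2^2$ for
all $\lambda\ge0$. Condition \eqref{eq:cond} forces $\alpha\le1/2$, so
Theorem~\ref{thm:main} contains that theorem in full. (The computation in
the appendix of \cite{TCB} ends with $2C_2^2+C_3^2$ in place of
$\tilde C_1^2/2=C_2^2+2C_3^2$. We prove the bound as it is stated there.)
\end{remark}

The complete proof occupies the first two parts of the Appendix. The third
part derives the following consequence for the capacity violation.

\begin{corollary}\label{cor:acv}
Suppose that $\E\norm{\xi_k}_\infty^2\le\sigma^2/(4m_*N)$ for all $k$, and
define $B_n\ge0$ by
\begin{align*}
B_n^2:={}&\tfrac\beta\gamma\Delta\psi^2+(1+\alpha n)\norm{\lambda_*}_2^2\\
&+\big(3\beta^2C_3^2+\beta\gamma(2C_2^2+\sigma^2/2)\big)n .
\end{align*}
Then $\E\norm{\Lambda(n)}_2\le\norm{\lambda_*}_2+B_n$ and
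\begin{equation}\label{eq:acv}
\E[\ACV(n)]\le\frac{1+\alpha n}{\beta}\big(\norm{\lambda_*}_2+B_n\big).
\end{equation}
\end{corollary}

For $\beta=\gamma=c/\sqrt n$ and $\alpha=\delta\gamma^2$, this gives the
bound $(\delta c+1/c)A\sqrt n$ of \cite[Cor.~2]{TCB}, where
\[
A=\Delta\psi+\big(1+\sqrt{1+\delta c^2}\big)\norm{\lambda_*}_2
+(\tilde C_1+\sigma)c .
\]
For $\alpha=0$ and any fixed $\beta,\gamma>0$, it gives
$\E[\ACV(n)]=\mathcal O(\sqrt n)$. In this case the resources need to know
neither the horizon nor the agents' learning rate.

\section{Summary, Discussion, and Future Work}

The guarantee of \cite{TCB} rests on two independent facts, both valid on
every sample path. Hedge pays no second-order error for the price of the
preceding round, whatever the prices are. The price rule pays a bounded error
per round for this delay, whatever the agents do. Neither fact requires
damping.

The violation $\ACV$ allows an overload in one round to be compensated in
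another, so our bounds do not exclude oscillating loads. It would be
interesting to quantify how far damping reduces such oscillations.

\appendix

Below, $\sum_k$ runs over $k=0,\dots,n-1$, and a norm without subscript is
Euclidean.

\subsection{Auxiliary Statements}

\begin{lemma}[Agents]\label{lem:agent}
For every agent $i$ and every $\nu\in\Delta_i$,
\begin{multline*}
\gamma\sum_k\inn{\mu^{(i)}(k)-\nu}{\hat\ell^{(i)}(k)+\pi^{(i)}(k-1)}\\
\le\ln|\mathfrak P_i|
+\frac{\gamma^2}{2}\sum_k\norm{\hat\ell^{(i)}(k)}_\infty^2 .
\end{multline*}
\end{lemma}

\begin{proof}
Drop the superscript $(i)$ and let
$H(y):=\ln\sum_{\mathcal P}e^{y_{\mathcal P}}$. The first and second
derivatives of $t\mapsto H(y+tu)$ are the mean and the variance of $u$ under
the distribution $\Phi(y+tu)$. Hence Taylor's formula gives
\begin{equation}\label{eq:taylor}
0\le H(y+u)-H(y)-\inn{\Phi(y)}{u}\le\tfrac12\norm{u}_\infty^2 .
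\end{equation}
Put $g(k):=\hat\ell(k)+\pi(k-1)$ and $Z(k):=-\gamma\sum_{j=0}^{k-1}g(j)$. By
\eqref{eq:score},
\begin{align*}
Z(k+1)&=Y(k)-\gamma\hat\ell(k),\\
Z(k)&=Y(k)+\gamma\pi(k-1).
\end{align*}
Apply \eqref{eq:taylor} at $y=Y(k)$, using the upper bound for $Z(k+1)$ and
the lower bound for $Z(k)$. Subtracting, we get
\[
H(Z(k+1))-H(Z(k))
\le-\gamma\inn{\mu(k)}{g(k)}+\tfrac{\gamma^2}{2}\norm{\hat\ell(k)}_\infty^2 .
\]
Now sum over $k$, and use $H(Z(0))=\ln|\mathfrak P_i|$ and
$H(Z(n))\ge\inn{\nu}{Z(n)}=-\gamma\sum_k\inn{\nu}{g(k)}$.
\end{proof}

\begin{lemma}[Prices]\label{lem:price}
For every $\lambda\ge0$,
\begin{align*}
\norm{\Lambda(n)-\lambda}^2\le{}&(1+\alpha n)\norm{\lambda}^2
+3\beta^2C_3^2n\\
&+2\beta\sum_k\inn{\Gamma_k}{\Lambda(k-1)-\lambda}.
\end{align*}
\end{lemma}

\begin{proof}
Write $\theta=1-\alpha$, $p=\Lambda(k-1)$, $q=\Lambda(k)$, and
$a=\beta\Gamma_k$. Since $[\cdot]_+$ fixes $\lambda$,
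\begin{align*}
\norm{\Lambda(k+1)-\lambda}^2
&\le\norm{\theta q-\lambda}^2+2\inn{a}{\theta q-\lambda}+\norm{a}^2\\
&\le\norm{q-\lambda}^2+\alpha\norm{\lambda}^2+2\inn{a}{p-\lambda}\\
&\quad+2\norm{a}^2+\norm{\theta q-p}^2 .
\end{align*}
The second step uses convexity of $\norm{\cdot}^2$ at
$\theta q-\lambda=\theta(q-\lambda)+\alpha(-\lambda)$, and
$2\inn{a}{\theta q-p}\le\norm{a}^2+\norm{\theta q-p}^2$. Expanding the last
term shows that
\[
\norm{\theta q-p}^2=\norm{q-\theta p}^2
+(1-\theta^2)\big(\norm{p}^2-\norm{q}^2\big).
\]
We have $\norm{a}\le\beta C_3$. Also $\norm{q-\theta p}\le\beta C_3$, by
\eqref{eq:price} and because $[\cdot]_+$ fixes $\theta p$ (for $k=0$,
$p=q=0$). Summing over $k$ proves the claim, since the differences
$\norm{p}^2-\norm{q}^2$ add up to $-\norm{\Lambda(n-1)}^2\le0$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
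For $\mu\in\Delta$ and $\lambda\ge0$,
\begin{align*}
&\sum_im_i\inn{\mu^{(i)}-\mu_*^{(i)}}{\ell^{(i)}(\mu)+\M^{(i),\T}\lambda}\\
&\quad=\sum_r\big(\phi_r(\mu)-\phi_r(\mu_*)\big)
\big(\ell_r(\phi_r(\mu))+\lambda_r\big)\\
&\quad\ge V(\mu)-V(\mu_*)+\inn{\Gamma(\mu)}{\lambda}\\
&\quad\ge\inn{\Gamma(\mu)}{\lambda-\lambda_*}.
\end{align*}
The first inequality holds because $\phi(\mu_*)\le L$ and because
$(b-a)\ell_r(b)\ge\int_a^b\ell_r$ for non-decreasing $\ell_r$. The second
is \eqref{eq:mult}.

Take $\mu=\mu(k)$ and $\lambda=\Lambda(k-1)$. As $\mu(k)$ is bounded and
$\mathcal F_k$-measurable, replacing $\ell^{(i)}(\mu(k))$ by
$\hat\ell^{(i)}(k)$ does not change the expectation of the first line. So
Lemma~\ref{lem:agent}, applied with $\nu=\mu_*^{(i)}$ and summed with the
weights $m_i$, yields
\begin{align*}
&\gamma\,\E\sum_k\inn{\Gamma_k}{\Lambda(k-1)-\lambda_*}\\
&\quad\le\tfrac{\Delta\psi^2}{2}
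+\tfrac{\gamma^2}{2}\sum_k\sum_im_i\,\E\norm{\hat\ell^{(i)}(k)}_\infty^2\\
&\quad\le\tfrac{\Delta\psi^2}{2}+\gamma^2C_2^2n
+\gamma^2m_*N\sum_k\E\norm{\xi_{k+1}}_\infty^2 ,
\end{align*}
where we used $(x+y)^2\le2x^2+2y^2$. Inserting this into
Lemma~\ref{lem:price} with $\lambda=\lambda_*$ gives \eqref{eq:main}. For
$\beta=\gamma$, \eqref{eq:tcb} follows from
$C_2^2+\frac32C_3^2\le\tilde C_1^2/2$.
\end{proof}

\subsection{Proof of the capacity bound}

\begin{proof}[Proof of Corollary~\ref{cor:acv}]
For $k\le n$, \eqref{eq:main} gives
$\E\norm{\Lambda(k)-\lambda_*}^2\le B_k^2\le B_n^2$. Hence
$\E\norm{\Lambda(k)}\le\norm{\lambda_*}+B_n$ by Jensen's inequality. As in
\cite{TCB}, we sum the inequalities
$\beta\Gamma_k\le\Lambda(k+1)-(1-\alpha)\Lambda(k)$ to obtain
\[
\beta\sum_k\Gamma_k\le\Lambda(n)+\alpha\sum_k\Lambda(k).
\]
The right side is non-negative, so
$\beta\ACV(n)\le\norm{\Lambda(n)}+\alpha\sum_k\norm{\Lambda(k)}$. Taking
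expectations gives \eqref{eq:acv}.
\end{proof}

\end{document}
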